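# Container Elimination for Online Matrix Completion: Square-Root Regret at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In online low-rank matrix completion, a learner recommends one of $N$ items to each of $M$ users for $T$ rounds, and the mean rewards form a matrix of rank $k$. When $M\approx N$, regret $\tilde O(\sqrt T)$ per user is known at rank one. At higher rank, existing guarantees scale as $T^{2/3}$, grow polynomially with $N$, or require cluster or anchor structure. We give an algorithm with total regret $\tilde O(kM\sqrt T+k^{3/2}\sqrt{MNT})$ for every bounded rank-$k$ matrix and every $M,N,T$. It needs no incoherence, conditioning or gap assumption, is not told the rank, and tolerates misspecification. The bound is minimax optimal up to a factor $k$ and logarithms, so it determines the minimax rate at every fixed rank. The main tool is a container lemma, which places the errors of a low-rank fit inside a small set with a very short description. The result is statistical: the algorithm uses exhaustive search.

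## 1 Introduction

A recommender system solves one bandit problem per user. Each user is seen far fewer times than there are items, so learning is possible only by sharing data. The standard model of sharing is a common representation: item $j$ has an unknown embedding $v_j\in\mathbb R^k$, user $i$ has an unknown weight vector $w_i$, and the mean reward is $\langle w_i,v_j\rangle$.

Jain and Pal (2023) asked for regret that is sublinear in $T$ and nearly optimal in $M$ and $N$. For incoherent matrices with $M\approx N$, they obtained $\tilde O(T^{2/3})$ per user at any fixed rank. They reached the optimal $\tilde O(\sqrt T)$ only at rank one. Later work handled higher rank under cluster or anchor assumptions (Pal et al., 2023; Baby and Pal, 2024), or with an extra factor $N^{1/4}$ (Jedra et al., 2024). To our knowledge, it has remained open whether any algorithm, efficient or not, attains $\tilde O(\sqrt T)$ per user on general matrices of rank two or more.

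| Method | Rank | Further assumptions | Regret per user | Polynomial time |
|---|---|---|---|---|
| Separate bandits | any | none | $\sqrt{NT}$ | yes |
| Hu et al. (2021) | any | none | $\sqrt{NT}$ | no |
| Jain and Pal (2023), ETC | any | incoherence | $T^{2/3}$ | yes |
| Jain and Pal (2023), OCTAL | 1 | incoherence | $\sqrt T$ | yes |
| Jedra et al. (2024) | any | incoherence, conditioning | $N^{1/4}\sqrt T$ | yes |
| **This paper** | any, unknown | none | $\sqrt T$ | no |

*Table 1: Guarantees for $M=N$ and fixed rank, omitting logarithms.*

The difficulty is that low regret confines each user to nearly optimal items. The entries that can still be sampled form an irregular pattern that depends on the unknown matrix. A low-rank fit is accurate on most of this pattern, but a single wrong entry in a row may be that user's best item.

We propose Container Elimination, which rests on two ideas.

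1. If each row has $K$ remaining entries, the embeddings of about $k^2N/K$ suitable items determine a small set that contains most of the errors of the fit.
2. This set can be learned from a sample of errors. An error that occurs once per row takes about $K$ trials to find, while the set has a description of $\tilde O(k^3N/K)$ bits. The two factors of $K$ cancel.

Our contributions, compared with earlier work in Table 1, are as follows.

- We show how to recover **all** entries of an arbitrary pattern, in all but $\tilde O(f)$ rows, by measuring $\tilde O(k^2+k^3N/f)$ entries of that pattern per row (Theorem 4.1).
- We prove regret $\tilde O(kM\sqrt T+k^{3/2}\sqrt{MNT}+k\zeta_kMT)$ simultaneously for all $k$, where $\zeta_k$ is the entrywise distance to rank $k$ (Theorem 4.2).
- Together with a standard lower bound (Theorem 4.4), this gives minimax regret $\tilde\Theta(\min\{MT,\sqrt{MT(M+N)}\})$ at every fixed rank $k\ge2$.

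## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. A *pattern* is a set $U\subseteq[M]\times[N]$, and its $i$-th row is $U_i=\{j:(i,j)\in U\}$. Set
$$L=\lceil c_0\ln(2MNT)\rceil\ge16,$$
where $c_0$ is a sufficiently large absolute constant. The symbol $\tilde O$ hides powers of $L$. An event holds *with high probability* if it fails with probability at most $c(MNTL)^ce^{-L}$, for an absolute constant $c$ that does not depend on $c_0$. For large $c_0$ this is at most $1/(2MNT)$.

### 2.1 Problem setting

The matrix of mean rewards is $R\in[-1,1]^{M\times N}$. User $i$ has a known nonempty catalog $\mathcal A_i\subseteq[N]$. The usual model has $\mathcal A_i=[N]$.

In round $t\in[T]$, the learner chooses $j_{t,i}\in\mathcal A_i$ for every user and observes the $M$ rewards. Each entry $(i,j)$ has a fixed reward distribution with mean $R_{ij}$ and 1-sub-Gaussian noise, and all draws are independent. The regret is
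$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{j\in\mathcal A_i}R_{ij}-R_{i,j_{t,i}}\Big).$$
The distance to rank $k$ is
$$\zeta_k=\min\Big\{\max_{i,\ j\in\mathcal A_i}|R_{ij}-Q_{ij}|\ :\ Q\in[-1,1]^{M\times N},\ \operatorname{rank}Q\le k\Big\}.$$

### 2.2 Phased elimination

Phased elimination (Even-Dar et al., 2006) estimates the surviving arms to accuracy $\epsilon$, discards the clearly inferior ones, and halves $\epsilon$. It needs every surviving estimate of a user to be accurate.

Counting parameters does not provide this. Suppose each row has $K$ surviving entries and $s$ of them are measured. A union bound over rank-$k$ matrices leaves up to $\tilde O(Kk(M+N)/s)$ wrong entries, which can spoil every row unless $s\gtrsim K$.

Sparse errors of this kind occur even at rank one. If the pattern induces a matching between row set $I$ and column set $J$, then $\mathbf 1_I\mathbf 1_J^\top$ vanishes on the pattern except at one entry in each row of $I$. Our task is to remove the factor $K$.

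## 3 Container Elimination Algorithm

### 3.1 Completion with a given rank

The procedure $\mathrm{Complete}(U,\epsilon,f,k)$ takes a pattern $U$ inside the catalogs, an accuracy $\epsilon\in(0,1]$, a tolerance $f>0$ and a rank $k\le2\min\{M,N\}$. Put
$$\gamma=\frac1{320L},\qquad\alpha=\frac{\epsilon}{50\sqrt L},\qquad\lambda=\frac{\alpha^2}k,\qquad\kappa=\frac{132k^2}{\gamma^3}.$$
Let $\Gamma$ be the set of vectors in $[-1,1]^k$ whose coordinates are multiples of $1/(kT)$. Then $\ln|\Gamma|\le kL$.

To *probe* entry $(i,j)$ means to recommend $j$ to $i$ for $\lceil2L/\alpha^2\rceil$ rounds and average the rewards. Every probe uses fresh rewards. Different users are probed in parallel, and an idle user receives any item from its row of the input pattern.

**Regular pieces.** While $U$ is nonempty, Complete does the following.

1. Choose $K\in[N]$ to maximize $K\cdot|\{i:|U_i|\ge K\}|$.
2. Form $G\subseteq U$ by taking exactly $K$ entries from each row that has at least $K$. Let $M_G$ be the number of these rows, so that $|G|=M_GK$.
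3. Call $\mathrm{Resolve}(G)$, given in Algorithm 1. If it fails, Complete fails. Otherwise it returns a set $H\subseteq G$ and values $P$. Set $\hat R=P$ on $H$ and remove $H$ from $U$.

When $U$ is empty, Complete returns $\hat R$.

**Blocks and pivots.** The main branch of Resolve has $|G|>N$ and uses
$$m=\Big\lceil\frac{32k^2N}{\gamma^2K}\Big\rceil,\qquad h=96mkL,\qquad\tau=\frac{\gamma|G|}{16kN},\qquad p=\min\Big\{1,\frac{4kN}{\gamma|G|}\Big\}.$$
Cut each column of $G$ into as few *blocks* as possible, each with at most $\lceil|G|/N\rceil$ entries. There are at most $2N$ blocks, each of size at most $2|G|/N$. We write $j(b)$ for the column of block $b$, and $i\in b$ if the entry $(i,j(b))$ lies in $b$.

Given *pivot* blocks $b_1,\dots,b_{2m}$, with repetitions allowed, let $S_i=\{s:i\in b_s\}$. Row $i$ is *overloaded* if $|S_i|>\kappa$. Two sets of data are collected.

- For each row $i$ that is not overloaded and each $s\in S_i$, probe $(i,j(b_s))$ to obtain $z_{is}$.
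- Put each entry of $G$ into a set $Z$ independently with probability $p$. Probe each $(i,j)\in Z$ to obtain $y_{ij}$.

**Containers.** A *guess* $g=(g_1,\dots,g_{2m})\in\Gamma^{2m}$ proposes embeddings for the pivots only. Every guess is evaluated on the same data, in three steps.

First, define $A_i$ for all rows and $\hat w_i$ for the rows that are not overloaded:
$$A_i=\lambda I+\sum_{s\in S_i}g_sg_s^\top,\qquad\hat w_i=A_i^{-1}\sum_{s\in S_i}z_{is}g_s.$$

Second, for each block define
$$\psi_b(v)=\sum_{i\in b}\min\{1,\|v\|_{A_i^{-1}}^2\},\qquad X_b=\big\{i\in b:\ \exists v\in\mathbb R^k\text{ with }\psi_b(v)\le\tau\text{ and }\|v\|_{A_i^{-1}}>1\big\}.$$
Thus $X_b$ holds every row that could be uncertain about an item on which the block as a whole is confident. It is defined without knowing the item's embedding.

Third, let $b^\circ$ consist of the rows of $b\setminus X_b$ that are not overloaded, and let $Z_b=\{i\in b^\circ:(i,j(b))\in Z\}$. Define
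$$B_b=\lambda I+\sum_{i\in Z_b}\hat w_i\hat w_i^\top,\qquad\hat v_b=B_b^{-1}\sum_{i\in Z_b}y_{i,j(b)}\hat w_i.$$

Given a matrix $P$, the entry $(i,j(b))$ of block $b$ is *confirmed* if
$$i\in b^\circ,\qquad\|\hat w_i\|_{B_b^{-1}}\le1,\qquad|\langle\hat w_i,\hat v_b\rangle-P_{i,j(b)}|\le\epsilon/8.\tag{1}$$
The *container* $C_g$ is the set of unconfirmed entries of $G$.

> **Algorithm 1: Resolve$(G)$.** All draws are independent and with replacement.
>
> 1. If $K\le N/f$, probe all of $G$ and return $G$ with the probe values.
> 2. If $M_G\le f$, return $G$ with all values zero.
> 3. Probe $2kL(M_G+N)/\gamma$ uniform entries of $G$. Among matrices $P_{ij}=\langle w'_i,v'_j\rangle$ with all $w'_i,v'_j\in\Gamma$, choose one that minimizes the largest deviation from these probes. Call it the *pilot*.
> 4. Set $H=G$ and repeat the following $8L$ times.
>    - (a) Probe $q=\lceil4(m+h)|G|/f\rceil$ uniform entries of $G$. *Flag* a draw if its entry is in $H$ and its probe differs from $P$ by more than $\epsilon/2$.
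>    - (b) If fewer than $m+h$ draws are flagged, return $(H,P)$.
>    - (c) Take as pivots the blocks of the first $m$ flagged draws and of $m$ new uniform entries of $G$. Collect the data $z,Z,y$.
>    - (d) Among guesses with $|C_g|\le20\gamma|G|$, if there are any, choose one whose container holds the most of the next $h$ flagged draws. Replace $H$ by $H\setminus C_g$.
> 5. Fail.

**Remark 3.1** (The stopping rule does not use the rank). Step 4(b) tests directly that few errors remain in $H$. Low rank is needed only to show that the test is eventually passed. The bandit algorithm can therefore try several ranks safely.

### 3.2 Bandit algorithm with unknown rank

A budget of $n$ rounds at accuracy $\epsilon$ costs about $Mn\epsilon$ in regret. Spoiling $f$ users costs about $fT\epsilon$. We balance these by taking $f=Mn/T$.

> **Algorithm 2: Container Elimination.** Stop as soon as $T$ rounds have been played.
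>
> 1. Set $U_i^0=\mathcal A_i$ for all $i$.
> 2. For phases $\ell=0,\dots,\lceil\log_2T\rceil$, with $\epsilon_\ell=2^{-\ell}$:
>    - (a) For $n=1,2,4,\dots$, and for each power of two $k\le2\min\{M,N\}$, spend exactly $n$ rounds on $\mathrm{Complete}(U^\ell,\epsilon_\ell,Mn/T,k)$. Cut the attempt short or add idle rounds as needed. Accept the first estimate $\hat R$ that is returned.
>    - (b) Set $U_i^{\ell+1}=\{j\in U_i^\ell:\hat R_{ij}\ge\max_{j'\in U_i^\ell}\hat R_{ij'}-2\epsilon_\ell\}$.
> 3. Recommend any surviving item to each user.

## 4 Theoretical analysis

We begin with the completion guarantee. It makes no assumption on the shape of the pattern.

**Theorem 4.1.** There is an absolute constant $C_1$ such that $\mathrm{Complete}(U,\epsilon,f,k)$, run without a time limit, satisfies both statements below with high probability.

- **(a)** For every $R$, if it returns $\hat R$, then at most $L^2f$ rows contain an entry $e\in U$ with $|\hat R_e-R_e|>\epsilon$.
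- **(b)** If $\epsilon\ge C_1kL^2(\zeta_k+1/T)$, then it returns within $C_1L^8(k^2+k^3N/f)/\epsilon^2$ rounds.

The proof is in Appendices A.1 and A.2. It leads to the main result.

**Theorem 4.2.** There is an absolute constant $C$ such that, for all $M,N,T$, all catalogs and all $R\in[-1,1]^{M\times N}$, Algorithm 2 satisfies
$$\mathrm{Regret}(T)\le C\min_{1\le k\le\min\{M,N\}}\Big\{L^7\big(kM\sqrt T+k^{3/2}\sqrt{MNT}\big)+L^4k\zeta_kMT\Big\}.$$

The same rate holds when users arrive one at a time.

**Corollary 4.3.** Suppose that $\operatorname{rank}R\le k$, and that at each of $n$ steps one uniformly random user arrives and receives one item. Then regret $\tilde O(k\sqrt{Mn}+k^{3/2}\sqrt{Nn})$ is achievable without knowing $k$.

Both proofs are in Appendix A.3. The next bound uses standard constructions, and we include it in Appendix A.4 for completeness.

**Theorem 4.4.** Let $2\le k\le\min\{M,N\}$, with full catalogs and standard Gaussian noise. For every algorithm there is a matrix $R\in[0,1]^{M\times N}$ of rank at most $k$ on which
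$$\mathrm{Regret}(T)\ge\tfrac1{32}\min\big\{MT,\ M\sqrt{kT}+\sqrt{kMNT}\big\}.$$

**Remark 4.5** (Comparison with earlier bounds). For $M=N$ and fixed rank, Theorem 4.2 gives $\tilde O(\sqrt T)$ per user, with no minimum horizon. This improves the $T^{2/3}$ rate of Jain and Pal (2023). Corollary 4.3 improves the $k^{7/4}(M+N)^{3/4}\sqrt n$ bound of Jedra et al. (2024) in both rank and dimension. Since regret never exceeds $2MT$, Theorems 4.2 and 4.4 agree up to a factor $\tilde O(k)$ for all $M,N,T$.

**Remark 4.6** (Matrices of full rank). Let $R_{ij}=\exp(-\|x_i-y_j\|^2)$ for unknown points in a unit ball of fixed dimension. Truncate the Taylor series of $e^{2\langle x_i,y_j\rangle}$ at degree $O(\log T)$ and rescale. This gives $\zeta_k\le1/T$ with $k=\operatorname{polylog}T$, so the same algorithm has regret $\tilde O(\sqrt{MT(M+N)})$.

## 5 Related work

**Online matrix completion.** The closest work is that of Jain and Pal (2023), whose rank-one algorithm clusters users and eliminates items in phases. Pal et al. (2023) obtain near-optimal regret when users form a few clusters. Baby and Pal (2024) prove gap-dependent bounds when a few extreme items contain every user's favorite. Jedra et al. (2024) estimate singular subspaces and then solve a misspecified linear bandit. These algorithms are efficient, but each needs structure beyond bounded entries and low rank.

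**Multi-task linear bandits.** Our setting is the multi-task linear bandit with a shared representation whose actions are standard basis vectors. Hu et al. (2021) allow arbitrary action sets. Their bound becomes $\tilde O(M\sqrt{kNT}+N\sqrt{kMT})$ here, which is no better than treating users separately. Yang et al. (2021) match the parameter-counting rate for finite action sets with well-conditioned random features. Yang et al. (2022) study the unit ball, and Duong et al. (2024, 2026) study sequences of tasks without task diversity.

**Matrix completion.** Krishnamurthy and Singh (2013) observe selected columns in full, assuming an incoherent column space. Kelner et al. (2023) complete most rows and columns without incoherence, using uniform samples from the whole matrix. Theorem 4.1 may sample only within a given pattern and recovers every entry of that pattern in most rows.

**Techniques.** Trapping a sparse object in a set determined by a short fingerprint is the idea of the graph container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Blais and Seth (2023) apply that method to sampling algorithms. Lemma A.6 is a version for noisy low-rank matrices.

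Our leave-one-out bounds on leverage scores follow Cohen et al. (2015). Lemma A.5 is related to bounds on disagreement coefficients for linear classes (Foster et al., 2021). Resampling the remaining errors comes from boosting (Schapire, 1990), and repeatedly removing inferred points appears in active learning (Kane et al., 2017).

## 6 Conclusion

Bounded entries and low rank suffice for square-root regret in online matrix completion. At every fixed rank $k\ge2$, the minimax regret is $\tilde\Theta(\min\{MT,\sqrt{MT(M+N)}\})$, and one algorithm attains it without knowing the rank. The proof shows that locating the errors of a low-rank fit takes far fewer bits than describing the matrix.

## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
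- Baby and Pal (2024). Online matrix completion: A collaborative approach with hott items. *ICML*.
- Balogh, Morris and Samotij (2015). Independent sets in hypergraphs. *J. Amer. Math. Soc.*
- Blais and Seth (2023). Testing graph properties with the container method. *FOCS*.
- Cohen, Lee, Musco, Musco, Peng and Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- Duong, Wang and Zhang (2024). Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*.
- Duong, Wang and Zhang (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Foster, Rakhlin, Simchi-Levi and Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
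- Hu, Chen, Jin, Li and Wang (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.
- Jain and Pal (2023). Online low rank matrix completion. *ICLR*.
- Jedra, Réveillard, Stojanovic and Proutiere (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*.
- Kane, Lovett, Moran and Zhang (2017). Active classification with comparison queries. *FOCS*.
- Kelner, Li, Liu, Sidford and Tian (2023). Matrix completion in almost-verification time. *FOCS*.
- Kleitman and Winston (1982). On the number of graphs without 4-cycles. *Discrete Math.*
- Krishnamurthy and Singh (2013). Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*.
- Pal, Suggala, Shanmugam and Jain (2023). Optimal algorithms for latent bandits with cluster structure. *AISTATS*.
- Saxton and Thomason (2015). Hypergraph containers. *Invent. Math.*
- Schapire (1990). The strength of weak learnability. *Machine Learning*.
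- Yang, Hu, Lee and Du (2021). Impact of representation learning in linear bandits. *ICLR*.
- Yang, Lei, Lee and Du (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

---

# Supplementary Material

**Limitations.**

1. **Computation.** Steps 3 and 4(d) of Resolve take exponential time. We do not know whether a polynomial-time algorithm attains the same regret.
2. **Dependence on the rank.** A factor of at most $k$ separates the upper and lower bounds. We have not optimized constants or logarithms.

## A Proofs

### A.1 Proof of Theorem 4.1

We use six lemmas. Throughout, $\zeta=\zeta_k+1/T$.

**Lemma A.1** (Standard tail bounds).

- (i) If $\xi_s$ are the errors of fresh probes and $a$ is a fixed vector, then $\Pr(|\sum_sa_s\xi_s|>\alpha\|a\|_2)\le2e^{-L}$.
- (ii) If $Y$ is a sum of independent $[0,1]$ variables and has mean $\mu$, then $\Pr(Y>2\mu+L)\le e^{-L}$ and $\Pr(Y<\mu/2)\le e^{-\mu/8}$.

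*Proof.* A probe error is sub-Gaussian with variance proxy at most $\alpha^2/(2L)$, which gives (i). The first bound in (ii) follows from $\mathbb Ee^Y\le e^{(e-1)\mu}$. The second is the multiplicative Chernoff bound. ∎

**Lemma A.2** (Bounded factors). There are $w_i,v_j\in\Gamma$ with $|R_{ij}-\langle w_i,v_j\rangle|\le\zeta$ whenever $j\in\mathcal A_i$.

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $Q$ attain $\zeta_k$ and have rank $r\le k$. Choose $r$ columns of $Q$ that span the largest $r$-dimensional volume. By Cramer's rule, column $j$ is a combination of them with coefficient vector $v_j\in[-1,1]^r$. Let $w_i\in[-1,1]^r$ be row $i$ of the chosen columns, so that $Q_{ij}=\langle w_i,v_j\rangle$. Pad with zeros and round to $\Gamma$. Rounding changes each inner product by at most $1/T$. ∎

**Lemma A.3** (Ridge regression). Let $z_s=\langle x_s,\theta\rangle+\Delta_s+\xi_s$, where $x_s$ and $\Delta_s$ are fixed, $\|\theta\|_2\le\sqrt k$, and the $\xi_s$ are errors of fresh probes. Put $A=\lambda I+\sum_sx_sx_s^\top$ and $\hat\theta=A^{-1}\sum_sz_sx_s$. For each fixed $x$, with probability at least $1-2e^{-L}$,
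$$|\langle x,\hat\theta-\theta\rangle|\le(2\alpha+\|\Delta\|_2)\,\|x\|_{A^{-1}}.$$

*Proof.* Let $a_s=x^\top A^{-1}x_s$. Then $\|a\|_2\le\|x\|_{A^{-1}}$ and
$$\langle x,\hat\theta-\theta\rangle=-\lambda x^\top A^{-1}\theta+\sum_sa_s\Delta_s+\sum_sa_s\xi_s.$$
The first term is at most $\sqrt{\lambda k}\,\|x\|_{A^{-1}}=\alpha\|x\|_{A^{-1}}$ in absolute value. Apply Cauchy–Schwarz to the second and Lemma A.1(i) to the third. ∎

**Lemma A.4** (A new block has small total width). Let $b_0,\dots,b_m$ be i.i.d. blocks from any distribution, and put $u_s=v_{j(b_s)}$. Let $A_i=\lambda I+\sum_{s\ge1:\,i\in b_s}u_su_s^\top$. Then
$$\mathbb E\sum_{i\in b_0}\min\{1,\|u_0\|^2_{A_i^{-1}}\}\le\frac{2kM_G}{m+1}.$$

*Proof.* Define $\bar A_i$ in the same way, but including $s=0$. For $i\in b_0$ and $x=\|u_0\|^2_{A_i^{-1}}$, the Sherman–Morrison formula gives
$$\|u_0\|^2_{\bar A_i^{-1}}=\frac x{1+x}\ge\frac12\min\{1,x\}.$$
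Moreover,
$$\sum_{s=0}^m\ \sum_{i\in b_s}\|u_s\|^2_{\bar A_i^{-1}}=\sum_i\operatorname{tr}\big(\bar A_i^{-1}(\bar A_i-\lambda I)\big)\le kM_G.$$
By exchangeability, the $m+1$ terms of the outer sum have equal expectations. ∎

**Lemma A.5** (Few rows can be uncertain). For every guess and every block, $|X_b|\le8k\tau$.

*Proof.* Assume $X_b\ne\emptyset$, which forces $\tau\ge1$. Write $Q_i=A_i^{-1}$. For each $i\in X_b$, scale its witness down to a vector $u_i$ with $u_i^\top Q_iu_i=1$. We still have $\psi_b(u_i)\le\tau$.

Form $Y\subseteq X_b$ by keeping each element independently with probability $1/(2\tau)$. Call $i\in Y$ *isolated* if
$$\sum_{i'\in Y\setminus\{i\}}\min\{1,u_i^\top Q_{i'}u_i\}<1.$$
Given $i\in Y$, this sum has mean at most $1/2$. By Markov's inequality, the expected number of isolated elements is at least $|X_b|/(4\tau)$.

If $i$ is isolated, no term in its sum is truncated. With $Q_Y=\sum_{i'\in Y}Q_{i'}$, it follows that $u_i^\top Q_Yu_i<2$. Hence
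$$\operatorname{tr}(Q_Y^{-1}Q_i)\ge\frac{u_i^\top Q_iu_i}{u_i^\top Q_Yu_i}>\frac12.$$
These traces are nonnegative and sum to $k$ over a nonempty $Y$. So at most $2k$ elements are isolated, and $|X_b|/(4\tau)\le2k$. ∎

**Lemma A.6** (Container lemma). Suppose that $|G|>N$ and $\zeta\le\alpha/\sqrt\kappa$. Suppose also that $|P_e-R_e|\le3\alpha$ on all but $\gamma|G|$ entries of $G$. Let $\nu$ be any distribution on $G$. Take as pivots the blocks of $m$ draws from $\nu$ and $m$ uniform draws, all independent.

With probability at least $3/4$ over the pivots and the data, some guess $g$ satisfies
$$|C_g|\le20\gamma|G|\qquad\text{and}\qquad\nu\big(\{e\notin C_g:|P_e-R_e|>\epsilon/4\}\big)\le\tfrac18.$$

The proof is in Appendix A.2.

*Proof of Theorem 4.1.*

**Number of calls.** The choice of $K$ gives
$$|U|=\sum_{K'=1}^N|\{i:|U_i|\ge K'\}|\le(1+\ln N)|G|.$$
Resolve removes at most $8L\cdot20\gamma|G|=|G|/2$ entries from $H$. Each successful call therefore shrinks $U$ by a fraction at least $1/(2+2\ln N)$, and there are at most $L^2$ calls.

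We analyze one call conditionally on the past. If it reaches Step 3, then
$$f>N/K\ge1,\qquad M_G>f,\qquad|G|>N.$$
Given the pilot, let $\rho(e)$ be the probability that a probe of $e$ differs from $P_e$ by more than $\epsilon/2$. Write $\rho(H)=\sum_{e\in H}\rho(e)$. By Lemma A.1(i),
$$|P_e-R_e|>\epsilon\ \Rightarrow\ \rho(e)\ge\tfrac12,\qquad\quad|P_e-R_e|\le\epsilon/4\ \Rightarrow\ \rho(e)\le2e^{-L}.\tag{2}$$
The number of flags in Step 4(a) is binomial with mean $q\rho(H)/|G|$.

**Part (a).** With high probability, Step 1 makes no error larger than $\epsilon$. Step 2 affects at most $f$ rows.

Consider an iteration of Step 4 with $\rho(H)>f/2$. The mean number of flags is at least $2(m+h)$, so the call returns in this iteration with probability at most $e^{-(m+h)/4}\le e^{-L}$. Thus, with high probability, any returned set has $\rho(H)\le f/2$. By (2), it contains at most $f$ entries with error above $\epsilon$. Summing over the calls proves (a).

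**Part (b): the pilot.** For large $C_1$, the hypothesis implies $\zeta\le\alpha/\sqrt\kappa\le\alpha$. With high probability all probes in Step 3 have error at most $\alpha$. The matrix of Lemma A.2 is then within $2\alpha$ of every probe, and so is the pilot. Hence $|P_e-R_e|\le3\alpha$ at all sampled entries.

A fixed candidate that violates this inequality on more than $\gamma|G|$ entries satisfies it on the whole sample with probability at most $e^{-2kL(M_G+N)}$. Restricted to $G$, there are at most $e^{kL(M_G+N)}$ candidates. So with high probability the pilot meets the hypothesis of Lemma A.6. Condition on such a pilot.

**Part (b): progress.** Call an iteration *successful* if it returns, or if it starts with $\rho(H)\ge1/16$ and at least halves $\rho(H)$. We show that each iteration is successful with conditional probability at least $1/2$.

Suppose $\rho(H)<1/16$. Since $f>1$, the mean number of flags is at most $5(m+h)/16$. By Markov's inequality, the iteration returns with probability at least $11/16$.

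Suppose instead that $\rho(H)\ge1/16$, and condition on there being at least $m+h$ flags. The first $m+h$ flagged entries are then i.i.d. from the distribution $\nu(e)=\rho(e)/\rho(H)$ on $H$. By (2), entries with $|P_e-R_e|\le\epsilon/4$ have total $\nu$-mass at most $32MNe^{-L}\le1/8$. By Lemma A.6, with probability at least $3/4$ some container of the permitted size has $\nu(C_g)\ge3/4$.

The last $h$ of these flagged entries are independent of the family of containers. By Hoeffding's inequality, their empirical distribution estimates every $\nu(C_g)$ within $1/8$, except with probability
$$2|\Gamma|^{2m}e^{-h/32}\le2e^{-L}.$$
So with probability at least $1/2$ the chosen container has $\nu$-mass at least $1/2$, and $\rho(H)$ is halved.

Initially $\rho(H)\le MN$. At most $\log_2(16MN)+1<2L$ successful iterations can therefore occur without a return. Count all iterations after a return as successful. By the Azuma–Hoeffding inequality, fewer than $2L$ of the $8L$ iterations are successful with probability at most $e^{-L}$. Thus the call returns with high probability.

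**Part (b): number of rounds.** Since $K\le N$,
$$mK\le33k^2N/\gamma^2.\tag{3}$$
A uniform draw from $G$ hits each of its rows with probability $1/M_G$. Lemma A.1(ii), the bound (3) and $M_G>f$ give the following bounds on the number of probes of any one user, with high probability.

| Step | Probes per user |
|---|---|
| 1 | $N/f$ |
| 3 | $O(kL^2(1+N/f))$ |
| 4(a), one iteration | $2q/M_G+L=O(k^3L^3N/f+L)$ |
| 4(c), one iteration | $\kappa+2pK+L=O(k^2L^3+kLN/f)$ |

There are at most $8L$ iterations per call and $L^2$ calls. Each probe takes $O(L^2/\epsilon^2)$ rounds. Multiplying proves (b). ∎

### A.2 Proof of Lemma A.6

Take $w_i,v_j$ from Lemma A.2 and use the guess $g_s=v_{j(b_s)}$. Call a block $b$ *typical* if $\psi_b(v_{j(b)})\le\tau$. By the definition of $X_b$,
$$b\text{ typical and }i\in b^\circ\quad\Longrightarrow\quad\|v_{j(b)}\|_{A_i^{-1}}\le1.\tag{4}$$

**Step 1: most blocks are typical.** Adding pivots can only decrease $\psi_b$. Apply Lemma A.4 and Markov's inequality to each of the two groups of $m$ pivots. Under either $\nu$ or the uniform distribution, the entries of atypical blocks have expected mass at most
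$$\frac{2kM_G}{m\tau}=\frac{32k^2N}{\gamma mK}\le\gamma.$$

**Step 2: few entries fail the first two conditions of (1).** By (3),
$$\sum_i|S_i|\le2m\cdot\frac{2|G|}N\le\gamma\kappa M_G.$$
So at most $\gamma M_G$ rows are overloaded, and they hold at most $\gamma|G|$ entries. By Lemma A.5, the sets $X_b$ hold at most $2N\cdot8k\tau=\gamma|G|$ entries in total.

For the second condition, fix the pivots and the probes $z$. Rows in $Z_b$ always satisfy it, so nothing fails when $p=1$. Suppose $p<1$.

For $i\in b^\circ$, let $B_b^{-i}$ be $B_b$ with any term for row $i$ omitted. Let $E_i$ be the event $\|\hat w_i\|_{(B_b^{-i})^{-1}}>1$. Row $i$ can fail only on $E_i$, and $E_i$ is independent of whether $i\in Z_b$.

If $i\in Z_b$ and $E_i$ holds, then $\|\hat w_i\|^2_{B_b^{-1}}>1/2$. These squared norms sum to at most $k$ over $Z_b$, so at most $2k$ rows have both properties. Taking expectations gives
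$$p\sum_{i\in b^\circ}\Pr(E_i)\le2k.$$
Over all blocks, the expected number of failures is at most $4kN/p=\gamma|G|$.

**Step 3: predictions in typical blocks are accurate.** Condition on the pivots. For a row that is not overloaded, the bias vector in its regression has norm at most $\zeta\sqrt\kappa\le\alpha$. By Lemma A.3, except with probability $2MNe^{-L}$, all such rows $i$ and all columns $j$ satisfy
$$|\langle\hat w_i-w_i,v_j\rangle|\le3\alpha\|v_j\|_{A_i^{-1}}.\tag{5}$$

Next reveal $Z$. For a typical block $b$ with column $j$, the sum $\sum_{i\in Z_b}\|v_j\|^2_{A_i^{-1}}$ has independent terms. They lie in $[0,1]$ by (4), and the sum has mean at most $p\tau\le1/4$. Also $\mathbb E|Z_b|\le8k/\gamma$. By Lemma A.1(ii), except with probability $4Ne^{-L}$, every typical block satisfies
$$\sum_{i\in Z_b}\|v_j\|^2_{A_i^{-1}}\le L+\tfrac12,\qquad|Z_b|\le\frac{16k}\gamma+L\le\kappa.\tag{6}$$

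Now condition on the pivots, $z$ and $Z$. The regression for $\hat v_b$ has fixed covariates $\hat w_i$, parameter $v_j$ and biases $\Delta_i=R_{ij}-\langle\hat w_i,v_j\rangle$. By (5) and (6),
$$\|\Delta\|_2\le3\alpha\sqrt{L+1/2}+\alpha.$$
Apply Lemma A.3 again. Except with probability $2MNe^{-L}$, every entry $(i,j)$ of a typical block that meets the first two conditions of (1) satisfies
$$\begin{aligned}|\langle\hat w_i,\hat v_b\rangle-R_{ij}|&\le|\langle\hat w_i,\hat v_b-v_j\rangle|+|\langle\hat w_i-w_i,v_j\rangle|+\zeta\\&\le7\alpha+3\alpha\sqrt{L+1/2}\\&\le5\alpha\sqrt L=\epsilon/10.\end{aligned}$$
The last inequality uses $L\ge16$. For such an entry $e$ there are two consequences.

- If $|P_e-R_e|\le3\alpha$, then $e$ is confirmed, because $\epsilon/10+3\alpha\le\epsilon/8$.
- If $|P_e-R_e|>\epsilon/4$, then $e\in C_g$, because $\epsilon/4-\epsilon/10>\epsilon/8$.

**Step 4: conclusion.** On the events of Step 3, every entry outside $C_g$ with $|P_e-R_e|>\epsilon/4$ lies in an atypical block. By Step 1 and Markov's inequality, these entries have $\nu$-mass at most $1/8$, except with probability $8\gamma$.

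On the same events, $C_g$ is covered by five sets:

1. the entries in overloaded rows;
2. the entries in the sets $X_b$;
3. the entries with $|P_e-R_e|>3\alpha$;
4. the entries that meet the first condition of (1) but fail the second;
5. the entries in atypical blocks.

The first three have at most $\gamma|G|$ entries each. The last two have expected total size at most $2\gamma|G|$, so their total size is at most $16\gamma|G|$ except with probability $1/8$. Hence $|C_g|\le19\gamma|G|$.

The total failure probability is at most $1/8+8\gamma+8MNe^{-L}\le1/4$. ∎

### A.3 Proof of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Since $\zeta_k$ is nonincreasing in $k$, it suffices to treat a power of two $k\le2\min\{M,N\}$.

Algorithm 2 makes at most $L^3$ attempts, each a prefix of a run of Complete on fresh rewards. With high probability, the conclusions of Theorem 4.1 hold for all these runs. The complementary event adds at most $1$ to the regret, so we work on the good event.

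Let $n_\ell$ be the last budget tried in phase $\ell$. Then $n_\ell\le2T$, and the phase lasts at most $2Ln_\ell$ rounds. Call user $i$ *spoiled* in phase $\ell$ if the accepted estimate errs by more than $\epsilon_\ell$ somewhere on $U_i^\ell$. By Theorem 4.1(a), at most $L^2Mn_\ell/T$ users are spoiled in that phase.

Suppose user $i$ was not spoiled before phase $\ell$. Then $U_i^\ell$ contains a best item, and all its items have gap at most $8\epsilon_\ell$. This is clear for $\ell=0$. An accurate elimination step keeps a best item and leaves gaps of at most $4\epsilon_\ell=8\epsilon_{\ell+1}$, which gives the induction.

The sets $U_i^\ell$ are nested and nonempty. So a user first spoiled in phase $\ell$ loses at most $8\epsilon_\ell$ in every later round. After the final phase, a user who was never spoiled loses at most $4/T$ per round. The total regret is therefore at most
$$4M+\sum_\ell8\epsilon_\ell\Big(2LMn_\ell+T\cdot\frac{L^2Mn_\ell}T\Big)\le4M+24L^2M\sum_\ell\epsilon_\ell n_\ell,\tag{7}$$
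where the sums run over the phases that are started.

Phases with $\epsilon_\ell<C_1kL^2\zeta$ contribute at most $4C_1kL^2\zeta T$ to the last sum, by summing a geometric series.

In any other phase, Theorem 4.1(b) shows that the attempt with rank $k$ returns within its budget once
$$n\ge\frac{C_1L^8}{\epsilon_\ell^2}\Big(k^2+\frac{k^3NT}{Mn}\Big).$$
Hence
$$n_\ell=O\Big(\frac{L^8k^2}{\epsilon_\ell^2}+\frac{L^4}{\epsilon_\ell}\sqrt{\frac{k^3NT}M}\Big).$$
Combining this with $n_\ell\le2T$ gives
$$\epsilon_\ell n_\ell=O\Big(\min\Big\{\epsilon_\ell T,\frac{L^8k^2}{\epsilon_\ell}\Big\}+L^4\sqrt{\frac{k^3NT}M}\Big)=O\Big(L^4k\sqrt T+L^4\sqrt{\frac{k^3NT}M}\Big).$$
There are at most $L$ phases. Substituting into (7) and using $\zeta=\zeta_k+1/T$ proves the theorem. ∎

*Proof of Corollary 4.3.* Let $W=\lceil M\ln(3Mn^2)\rceil$. If $n<W$, the regret is at most $2n\le2\sqrt{nW}=\tilde O(\sqrt{Mn})$.

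Otherwise, split the arrivals into windows of length $W$ and run Algorithm 2 with $T=\lceil n/W\rceil\le2n/M$. During window $t$, give every arriving user its round-$t$ item. Pass the first reward of each user to the algorithm.

The probability that some user misses some complete window is at most $nMe^{-W/M}\le1/(3n)$. Outside this event, the run coincides with an idealized run in which missing rewards are supplied.

In the idealized run, each user appears at most $W/M$ times per window in expectation, independently of its item. The regret is thus at most $(W/M)\,\mathrm{Regret}(T)+1$, and Theorem 4.2 applies with $\zeta_k=0$. ∎

### A.4 Proof of Theorem 4.4

We use the averaging argument of Auer et al. (2002). Consider a group of users who receive $n$ recommendations in total. Give the group one good item, chosen uniformly from $a\ge2$ candidates, with mean $\Delta=\frac12\min\{1,\sqrt{a/n}\}$. All its other means are zero.

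Condition on the means of all other users. Let $N_j$ count the recommendations of item $j$ to the group. Write $\mathbb E_j$ for expectation when $j$ is the good item, and $\mathbb E_0$ when there is none. The divergence between these two laws is $\Delta^2\mathbb E_0N_j/2$. Pinsker's and Jensen's inequalities give
$$\frac1a\sum_{j=1}^a\mathbb E_jN_j\le\frac na+\frac{n\Delta}2\sqrt{\frac na}\le\frac{3n}4.$$
So the group's average regret is at least $n\Delta/4=\frac18\min\{n,\sqrt{an}\}$.

We apply this twice, choosing good items independently across groups.

- Make each user a group, with the first $k$ items as candidates. The matrix has at most $k$ nonzero columns, and the average regret is at least $\frac18\min\{MT,M\sqrt{kT}\}$.
- Form $k$ groups of $\lfloor M/k\rfloor$ users, with all $N$ items as candidates. Give any remaining users zero means. The matrix has at most $k$ distinct nonzero rows, and $n\ge MT/(2k)$. The average regret is at least $\frac1{16}\min\{MT,\sqrt{kMNT}\}$.

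Both constructions have rank at most $k$. The larger of the two bounds is at least the one claimed. ∎
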